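# Dynamic Matching With Teams Beyond Two Skill Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to assign sequentially arriving players with i.i.d. skills to $n$ versus $n$ games, when waiting is costly and imbalance is punished with weight $\alpha$. The optimal policy is known for two skill types. For finitely many integer levels, we show that a greedy or a patient policy is optimal up to an error exponentially small in $n$. For skills with a bounded density on $[0,1]$, we determine the optimal cost within a factor $1+O(n^{-1/8})$, uniformly in $\alpha$. For such skills, a threshold policy is optimal up to an additive $o(1)$ when $n\to\infty$ and $\alpha\le 4^n n^{O(1)}$.

Key words: dynamic matching; market design; number partitioning.

## 1 Introduction

An online team game cannot start until a matchmaker has taken players from a queue and divided them into two sides. Titles such as League of Legends and Dota 2 keep a numerical rating for every player, and a natural goal is to make the total ratings of the two sides close. A longer queue offers more ways of doing so, but everyone in it is waiting. This paper asks how much waiting is worthwhile when ratings take many values.

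Wu [14] answers the question for two skill types. One player arrives per period, waiting costs 1 per player per period, and each participant in an $n$ versus $n$ game pays $\alpha$ times the skill gap between the teams. The optimal policy either matches greedily or waits for at most one extra player. Wu names the restriction to two types as the main limitation of this result, and suggests a heuristic for multiple or continuous types.

We keep Wu's costs and allow many types. For finitely many integer levels whose differences have greatest common divisor 1, only parity matters, and Wu's formula for the optimal cost holds up to an error exponentially small in $n$. Skills with a bounded density on $[0,1]$ behave differently. For every $n$ and $\alpha$, the optimal cost is within a factor $1+O(n^{-1/8})$ of $n+\kappa$, where $\kappa\ge0$ solves

$$\kappa(\kappa+1)\cdots(\kappa+2n-1)=\alpha\, n!\,(n-1)!. \tag{1}$$

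Thus the cost grows like $\alpha^{1/(2n)}$ for fixed $n$, whereas the heuristic in [14] costs at least a constant times $\sqrt\alpha$. For large teams there is a transition near $\alpha=4^n$. When $\alpha\le4^nn^{O(1)}$, we find the optimal cost up to $o(1)$, and attain it by a policy that accepts a game once $\alpha$ times its imbalance is at most 1. Theorem 3.10 collects these results.

The trade-off between waiting and match quality has a large literature. Baccara, Lee and Yariv [3] solve a two-sided market with two types on each side. Emek, Kutten and Wattenhofer [7] study pairwise matching with delays in a metric space, and Kanoria [9] finds how matching distance scales with market thickness under random arrivals. Ahmadian et al. [1] allow larger groups, with costs comparable to the sum of pairwise distances. Those costs reward similar players, while very dissimilar players can form a balanced game. Liu, Zhang and Zhang [11] give a 2-competitive timing rule when the matching cost is a function of queue lengths. In our model it depends on which players earlier decisions have left behind. Alman and McKay [2] study the computational problem of finding a good team game in a queue. We know of no earlier determination of the optimal cost in Wu's model with continuous skills and $n\ge2$.

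A second related literature concerns random number partitioning. Karmarkar et al. [10] show that the best split of random numbers typically has an exponentially small gap. Borgs, Chayes and Pittel [5], Borgs et al. [4] and, for parts of equal size, Bovier and Kurkova [6] obtain limit laws. Our Lemmas 3.3 and 3.4 adapt their moment and Fourier methods. These papers treat a single independent sample, and our main difficulty is that a waiting pool is not one. To handle it we use a theorem of Schacht [13] for fixed $n$. For large $n$ we use a high-moment count in the spirit of Janson, Oleszkiewicz and Ruciński [8].

## 2 Model

At each time $t=1,2,\ldots$ a player with skill $X_t$ arrives. Skills are i.i.d. and observed on arrival. The matchmaker may then form games, each consisting of two disjoint teams of $n$ waiting players. The **imbalance** $I$ of a game is the absolute difference between the teams' total skills, and the game costs $2n\alpha I$, where $\alpha\ge0$.

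Let $Q_t$ be the number of players left waiting after period $t$. Let $C_t$ be $\sum_{s<t}Q_s$ plus the cost of the games formed by time $t$. The optimal cost is

$$V=\inf\ \limsup_{t\to\infty}\frac{E(C_t)}{t},$$

where the infimum is over all policies, possibly randomized, that do not see future skills. We consider two kinds of distributions.

**Integer skills** take $d\ge2$ integer values, each with positive probability. The differences of these values have greatest common divisor 1, which is only a choice of units. We write $q$ for the probability of an odd skill.

**Continuous skills** have a density $f\le L$ on $[0,1]$, with variance $\sigma^2$.

The **greedy policy** forms a best game whenever $2n$ players are present. The **patient policy** forms only games of zero imbalance, as soon as possible. Wu [14, Theorem 3.3] proves that, for skills in $\{0,1\}$ and policies with a bounded pool, greedy is optimal when $\alpha\le\alpha^*=1/(1-(2q-1)^{2n})$ and patient is optimal when $\alpha\ge\alpha^*$. The optimal cost is

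$$V_2=n-\tfrac12+\tfrac12\min\{\alpha/\alpha^*,1\}.$$

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the skill distribution and on parameters declared fixed. We use three standard facts.

(F1) Any $2n$ players can be split with imbalance at most the range of their skills: sort them and assign them alternately.

(F2) For continuous skills and linearly independent integer vectors $w_1,\ldots,w_r$, the joint density of $w_1\cdot X,\ldots,w_r\cdot X$ is at most $L^r$. To see this, choose $r$ coordinates with a nonzero minor and condition on the rest.

(F3) Standardized sums of i.i.d. variables with a bounded density and finite variance have densities converging uniformly to the standard normal density [12, Chapter VII].

## 3 Optimal Policy

We first charge all costs to games. If the $j$-th game is formed at time $\tau_j$, call $k_j=\tau_j-2nj\ge0$ its **delay**. That game is chosen from $2n+k_j$ players. Let $I_j$ be its imbalance, and put

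$$S_J=\frac1J\sum_{j=1}^J(k_j+\alpha I_j).$$

A policy is **$J$-closed** if it always empties the pool at time $2nJ$.

**Lemma 3.1.** *Every policy costs at most $n-\frac12+\limsup_J E(S_J)$. Conversely, for every $\delta>0$ there are $J$-closed policies, with $J$ arbitrarily large, such that $n-\frac12+E(S_J)\le V+\delta$.*

Proof of Lemma 3.1: We have

$$Q_t=(t\bmod 2n)+2n\,\#\{j:2nj\le t<\tau_j\}.$$

Summing over $t$ proves the first claim. It also shows that $C_{2nJ}/(2nJ)=n-\frac12+S_J$ for a $J$-closed policy. Now take a policy of cost less than $V+\delta$. Its cost is finite, so $E(Q_{2nJ})$ is bounded along a sequence $J\to\infty$. By (F1), emptying the pool at such a time has bounded expected cost, which vanishes after division by $2nJ$. $\square$

**Lemma 3.2.** *For integer skills, $V\ge V_2$. The greedy policy when $\alpha\le\alpha^*$, and the patient policy when $\alpha\ge\alpha^*$, cost at most $V_2+Ce^{-cn}$.*

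Proof of Lemma 3.2: Repeat a $J$-closed policy indefinitely, so that the pool is bounded. Replace skills by their parities and split each game optimally. This gives a randomized two-type policy. Its cost is no greater, because a game with an odd total has imbalance at least 1. Wu's theorem and Lemma 3.1 give $V\ge V_2$.

Given $2n$ players, pair off equal skills, put the members of each pair on opposite teams, and divide the at most $d$ remaining players evenly. The difference between the teams is bounded by a constant. Moving a pair of level $a$ into team 1 and a pair of level $a'$ into team 2 changes it by $2(a-a')$. Boundedly many such moves reduce it to 0 or 1. Hence, for some constant $m_0$, any $2n$ players that include $m_0$ of each level have least imbalance equal to the parity of their total.

An independent sample fails this condition with probability at most $Ce^{-cn}$, and its total is odd with probability $1/(2\alpha^*)$. Since $\alpha^*$ is bounded, this and (F1) prove the claim about greedy.

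Any $2n+d-1$ players contain $n$ disjoint pairs of equal skills, so patient has $k_j\le d-1$. We may therefore assume $2n\ge d$. The last $2n-d+1$ arrivals up to time $2nj$ come after game $j-1$. Except with probability $Ce^{-cn}$, they include more than $m_0$ players of each level. Then $k_j=0$ if the pool's total is even. Otherwise $k_j=1$, since after one more arrival we can omit a player of either parity. The total is odd with probability $\frac12+O(e^{-cn})$, and Lemma 3.1 finishes the proof. $\square$

From now on skills are continuous. The number of games available among $2n+k$ players is $N_k=\frac12\binom{2n+k}{k}\binom{2n}{n}$. For fixed $k$, put

$$\lambda_k=\frac{N_k}{\sigma\sqrt{\pi n}}\sim\frac{4^n(2n)^k}{2\pi\sigma n\,k!}.$$

Suppose that $s$ of these players are **carried** over with arbitrary given skills, and that the others are **fresh**, with independent skills of density $f$. Let $D_k$ be the least imbalance of a game containing all carried players. Call the carried skills **generic** if their $2^s$ signed sums are more than $3^{-n}$ apart.

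**Lemma 3.3.** *Fix $k$, $s$ and $x>0$. As $n\to\infty$, uniformly in the carried skills, $P(\lambda_kD_k>x)\ge e^{-x}-o(1)$. For generic carried skills, this probability is $e^{-x}+o(1)$.*

Proof of Lemma 3.3: Subtract the mean from all skills, which changes no imbalance, and let $\varepsilon=x/\lambda_k$. Write a game as a vector with entries $0,\pm1$. Let $w$ be its fresh part, with the sign chosen so that its first nonzero entry is 1. Let $E_w$ be the event that some game with fresh part $w$ has imbalance at most $\varepsilon$. Then $E_w=\{w\cdot X\in U_w\}$, where $U_w$ is a union of between 1 and $2^s$ intervals of length $2\varepsilon$ in a bounded range. Put

$$z=\sum_w\frac{|U_w|}{2\sigma\sqrt{\pi n}}\le x.$$

A fraction $1-O(1/n)$ of all games contain the carried players, so $z\to x$ in the generic case. By the Bonferroni inequalities, it suffices to show for each fixed $r$ that the number of events $E_w$ that occur has $r$-th factorial moment $z^r+o(1)$.

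View $(w_1,\ldots,w_r)$ as the rows of a matrix. Call the tuple typical if every $\pi\in\{\pm1\}^r$ occurs as a column $2n/2^r\pm n^{3/4}$ times. Given its $k$ zeros, a uniformly chosen $w$ has independent signs conditioned on an event of probability at least $c/\sqrt n$. By Hoeffding's inequality, atypical tuples form a fraction $O(e^{-c\sqrt n})$ of all tuples.

For a typical tuple, $(w_i\cdot X)_i$ equals $\sum_\pi\pi T_\pi$ plus an independent bounded term, where $T_\pi$ sums the skills with column $\pi$. Apply (F3) to the independent sums $T_\pi$, and condition on all but $r$ of them with linearly independent columns. Since $2^{-r}\sum_\pi\pi\pi^\top$ is the identity, the density of $(w_i\cdot X)_i/(\sigma\sqrt{2n})$ converges uniformly to the standard normal density on $\mathbb R^r$. Typical tuples therefore contribute $z^r+o(1)$.

Now take an atypical tuple of distinct vectors, of rank $u$, and choose a basis from it. This basis is atypical. Otherwise $u<r$, and another member is a combination of the basis with some coefficient vector $\gamma$. That member has only $k$ zeros, so $\gamma\cdot\pi=\pm1$ for every $\pi\in\{\pm1\}^u$. This forces $\sum\gamma_i^2=\sum|\gamma_i|=1$, so the member repeats a basis vector, a contradiction.

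The span of the basis contains at most $3^u$ vectors with entries $0,\pm1$. By (F2), atypical tuples of rank $u$ thus contribute $O((N_k\varepsilon)^ue^{-c\sqrt n})$. This is $o(1)$ because $N_k\varepsilon=O(\sqrt n)$. $\square$

Since $\alpha$ may be exponentially large, we also need a tail bound.

**Lemma 3.4.** *Fix $k$ and $s$. For large $n$, all carried skills and $0<\varepsilon\le1$,*

$$P(D_k>\varepsilon)\le \frac{Cn}{N_k\varepsilon}+Ce^{-cn}.$$

Proof of Lemma 3.4: Let $\psi(u)=(1-|u|/\varepsilon)^+/\varepsilon$. Its Fourier transform lies in $[0,1]$ and exceeds $\frac12$ for $|\xi|\le\frac14$. Split its Fourier integral as $\psi=\psi_0+\psi_1$, where $\psi_0$ comes from $|\xi|\le\frac14$. Note that $|\psi_0|\le1$. Let $A_i$ be the average of $\psi_i(v\cdot X)$ over all game vectors $v$, of both signs, that contain the carried players. If $D_k>\varepsilon$, then $A_0+A_1=0$.

For $y\in[0,1]^{2n}$, the average of $e^{i\xi v\cdot y}$ over equal splits $v$ is

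$$\frac{4^n}{\pi\binom{2n}{n}}\int_{-\pi/2}^{\pi/2}\prod_{j=1}^{2n}\cos(\xi y_j+\omega)\,d\omega.$$

Let $|\xi|\le\frac14$. The product is positive for $|\omega|\le1$, and at most $e^{-cn}$ in absolute value on the rest of the range. It is at least $c$ when $|\xi|,|\omega|\le n^{-1/2}$. The prefactor has order $\sqrt n$, so $A_0\ge c/\sqrt n$ for all skills.

To bound $E(A_1^2)$, consider $E[\psi_1(v\cdot X)\psi_1(v'\cdot X)]$. Pairs whose fresh parts agree up to sign form a fraction $O(1/N_k)$ of all pairs, and each contributes $O(1/\varepsilon)$. Every other pair contributes $O(1)$ by (F2). All but a fraction $Ce^{-cn}$ of pairs have at least $n/2$ fresh coordinates with equal signs and $n/2$ with opposite signs. Such a pair contributes at most

$$\iint_{|\xi|,|\xi'|>1/4}|\hat f(\xi+\xi')|^{n/2}\,|\hat f(\xi-\xi')|^{n/2}\,d\xi\,d\xi'\le Ce^{-cn}.$$

Here we used that one of $|\xi\pm\xi'|$ exceeds $\frac12$, that $\sup_{|t|\ge1/2}|\hat f(t)|<1$, and that $\hat f$ is square integrable. Markov's inequality for $A_1^2$ gives the result. $\square$

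We now define the **threshold policy**, with a fixed integer parameter $K$. It keeps an active set and a reserve, and works in cycles. At the start of a cycle it moves one reserve player, if there is one, to the active set. The players then active are the carried players, and arrivals join them.

The policy considers games of active players that contain all carried players. As soon as the best such game has $\alpha I\le1$, it forms that game and ends the cycle. If no such game exists when $2n+K$ players are active, the cycle fails and they all move to the reserve.

For a fixed integer $k\ge0$, consider the regime

$$n\to\infty,\qquad \alpha/\lambda_k\to\beta\in[0,\infty),\qquad \alpha/\lambda_{k-1}\to\infty\ \text{ if }k\ge1. \tag{2}$$

Put $g(\beta)=\beta(1-e^{-1/\beta})$ and $g(0)=0$. Thus $g(\beta)=E\min\{\beta\zeta,1\}$ for a standard exponential variable $\zeta$.

**Lemma 3.5.** *Under (2), both $V$ and the cost of the threshold policy with any fixed $K\ge k+4$ equal $n-\frac12+k+g(\beta)+o(1)$.*

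Proof of Lemma 3.5: We first bound the cost of the policy. A cycle has at most $K+1$ carried players. By Lemma 3.4 with $\varepsilon=\min\{1,1/\alpha\}\ge c/\lambda_k$, it fails with conditional probability $O(n^{-3})$.

Let $\rho_j$ be the size of the reserve at game $j$. Then $\rho_j\le(\rho_{j-1}-1)^++H_j$, where $H_j$ counts the players sent there by failures since game $j-1$. Given the past, $H_j$ has mean $O(n^{-2})$ and second moment $O(n^{-1})$. Squaring gives

$$E(\rho_j^2)\le E(\rho_{j-1}^2)-\tfrac12E(\rho_{j-1})+O(1/n),$$

so the long-run average of $E(\rho_j)$ is $O(1/n)$.

The active players left by a game all arrived during its cycle. By (F2) and a union bound over signed sets of at most $K$ such arrivals, they are generic except with probability $n^{O(1)}3^{-n}$. We always have $k_j+\alpha I_j\le\rho_j+K+1$. So, at a loss of $o(1)$, we need only consider games formed in a single cycle that starts with an empty reserve and generic skills.

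In such a cycle, Lemma 3.3 shows that $\alpha D_k\to\beta\zeta$ in distribution and $\alpha D_{k+1}\to0$ in probability. When $\alpha D_{k+1}\le1$, the stopping rule gives

$$k_j+\alpha I_j\le k+\min\{\alpha D_k,1\}+\alpha D_{k+1}.$$

Lemma 3.1 now gives the upper bound.

For the lower bound, take a $J$-closed policy, fix $s$, and set $k_0=0$. Condition on a history up to game $j-1$ with $k_{j-1}\le s$. Let $D_i^*$ be the least imbalance of any game once the pool has grown to $2n+i$ players. By (F3), the team difference of each game has density at most $C/\sqrt n$. A union bound gives, for $k\ge1$,

$$P(\alpha D_{k-1}^*\le k+1)=O(\lambda_{k-1}/\alpha)=o(1).$$

Hence, for every $k\ge0$, with probability $1-o(1)$ any decision has $k_j+\alpha I_j\ge k+\min\{\alpha D_k^*,1\}$.

Only $O(N_k/n)$ games omit a carried player. The same union bound and Lemma 3.3 therefore give $P(\lambda_kD_k^*>x)\ge e^{-x}-o(1)$. So the conditional mean of $k_j+\alpha I_j$ is at least $k+g(\beta)-o(1)$, uniformly in the history.

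We may assume $E(S_J)\le k+1$. The expected fraction of indices with $k_{j-1}>s$ is then at most $(k+1)/s$. Apply Lemma 3.1, let $n\to\infty$, and then let $s\to\infty$. $\square$

We turn to arbitrary $n$ and $\alpha$, where the pool may have to be much larger than a game. Among $m\ge2n$ players, a given player belongs to

$$M(m)=\frac{(m-1)(m-2)\cdots(m-2n+1)}{n!\,(n-1)!}$$

games. As a function of real $m\ge2n$, $M$ is increasing and log-concave. Equation (1) says that $\kappa M(2n+\kappa)=\alpha$.

**Lemma 3.6.** *For all $n$ and $\alpha$, $n+\kappa\le(1+C\log(2n)/n)\,V$. This remains true if the matchmaker sees all future skills.*

Proof of Lemma 3.6: The case $\alpha=0$ is immediate, so let $\alpha>0$. Define $\kappa'$ by $\kappa'M(2n+\kappa')=\alpha/(60Ln)$, and put $\varepsilon=\kappa'/\alpha$.

Consider schedules that match the first $2nJ$ players. Forming each game when its last member arrives can only reduce the cost, so we assume this is done. There are at most $\binom{2nJ}{J}\le(2en)^J$ choices of the times $\tau_j$. For each there are $\prod_jM(2n+k_j)$ schedules, which is at most $M(2n+\kappa')^J$ if the mean delay is at most $\kappa'$.

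In a fixed schedule the imbalances are independent, with densities at most $2L$. Their mean is at most $\varepsilon$ with probability at most $(2LJ\varepsilon)^J/J!\le(2eL\varepsilon)^J$. So the probability that any schedule has $S_J\le\kappa'$ is at most $(4e^2/60)^J\le2^{-J}$. Lemma 3.1, whose proof also allows foresight, gives $V\ge n-\frac12+\kappa'$.

Comparing the factors in (1) gives $2n+\kappa\le\Lambda(2n+\kappa')$, where $\Lambda=(60Ln)^{1/(2n)}$. Hence $n+\kappa\le(2\Lambda-1)(n+\kappa')$, and the claim follows. $\square$

Our upper bounds combine waiting players with fresh ones. A **partial game** assigns some waiting players to the two teams. Its **offset** is the total skill of team 1 minus that of team 2.

**Lemma 3.7.** *Take $R$ partial games with offsets more than $2\varepsilon$ apart. Take $B$ pairwise linearly independent vectors with entries $0,\pm1$ on fresh players, each completing every one of these partial games. Suppose that each of the $RB$ resulting games has imbalance at most $\varepsilon$ with probability at least $2a\varepsilon$, and shares a player with at most a fraction $\phi\le1$ of these games. Suppose also that $2a\varepsilon RB\phi\ge1$. Then, with probability at least $p=a^2/(16L^2)$, there are at least $\max\{1,2p^2/\phi\}$ disjoint games among them with imbalance at most $\varepsilon$.*

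Proof of Lemma 3.7: Call a game good if its imbalance is at most $\varepsilon$. Let $Z$ count good games, and let $Y$ count ordered pairs of good games, possibly equal, that share a player. Put $z=E(Z)\ge2a\varepsilon RB\ge1/\phi$, and note that $a\le L$.

Distinct games with the same fresh vector cannot both be good. Games with different fresh vectors are both good with probability at most $(2L\varepsilon)^2$, by (F2). Therefore

$$E(Z^2)\le z+\frac{z^2}{16p}\le\frac{z^2}{8p},\qquad E(Y)\le z+\frac{\phi z^2}{16p}\le\frac{\phi z^2}{8p}.$$

The Paley–Zygmund inequality gives $P(Z>z/2)\ge2p$, and Markov's inequality gives $P(Y>\phi z^2/(8p^2))\le p$. When $Z>0$, Turán's theorem gives at least $Z^2/Y$ disjoint good games. $\square$

**Lemma 3.8.** *For fixed $n$, $V\le C(1+\alpha^{1/(2n)})$.*

Proof of Lemma 3.8: Divide $[0,1]$ into $N$ equal cells. For $n=1$, matching within cells costs at most $N+\alpha/N$, which suffices. Let $n\ge2$, $\varepsilon=1/N$ and $b=\lceil K_0N^{1/(2n-1)}\rceil$, where $N$ is large and $K_0$ is chosen below.

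We use rounds of $b$ arrivals. Before each round, as long as the pool contains $n$ disjoint pairs with skills within $2\varepsilon$, form a game by splitting these pairs. If at least $b+2n$ players remain, then $b$ of them have skills more than $2\varepsilon$ apart. Regard each of these as a partial game, and complete it with $2n-1$ of the round's arrivals in all possible ways.

The difference of two independent sums of $n-1$ skills has a continuous density that is positive at 0. Convolving with $f$, we see that the density of $X_1+\cdots+X_n-X_{n+1}-\cdots-X_{2n-1}$ is at least some $a>0$ near the compact support of the skill distribution. So Lemma 3.7 applies with $R=b$, $B\ge cb^{2n-1}$ and $\phi=5n^2/b$, once $K_0$ is large. Forming a largest disjoint family of these good games removes at least $4\delta b$ old players in expectation, where $\delta>0$ does not depend on $K_0$.

Finish every round by forming games of imbalance at most $n\varepsilon$ among its remaining arrivals, until none exists. We claim that, with probability $1-o(1)$ as $N\to\infty$, fewer than $\delta b$ of these arrivals remain.

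We use the following case of Schacht's theorem on density regular systems [13]. For $n\ge2$ and $\gamma>0$ there is a $K_0$ with this property. Keep each element of $\{1,\ldots,N\}$ independently with a common probability at least $K_0N^{-(2n-2)/(2n-1)}$. Then, with probability tending to 1, every subset containing a fraction $\gamma$ of the kept elements contains $2n$ distinct integers with $x_1+\cdots+x_n=x_{n+1}+\cdots+x_{2n}$.

By thinning, the round's skills can be embedded, with probability $1-o(1)$, in a Poisson process of intensity $2Lb$ on $[0,1]$ that has at most $3Lb$ points. This process occupies cells independently with probability $1-e^{-2Lb/N}\ge b/N$. The expected number of pairs of arrivals sharing a cell is at most $Lb^2/N=o(b)$. So, with probability $1-o(1)$, any $\delta b$ arrivals occupy at least $\delta b/2$ cells. A solution in cell indices gives a game of imbalance at most $n\varepsilon$, and the claim follows with $\gamma=\delta/(6L)$.

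Let a round start with $Q$ players and change this number by $\Delta$. Then $|\Delta|\le b$, and the conditional mean of $\Delta$ is at most $-2\delta b$ when $Q\ge b+2n$. Consequently

$$E[(Q+\Delta)^2-Q^2]\le-4\delta b\,E(Q)+Cb^2.$$

Summing over rounds shows that the average pool size is $O(b)$. Every game has imbalance at most $2n\varepsilon$, so the cost is $O(b+\alpha/N)$. Take $N$ to be $\lceil\alpha^{(2n-1)/(2n)}\rceil$ plus a large constant. $\square$

To obtain the leading constant for large $n$, we build games almost entirely from players who are already waiting.

**Lemma 3.9.** *For all sufficiently large $n$, all $\alpha$ and all integers $m\ge2n$,*

$$V\le m-n+Cmn^{-1/8}+\frac{\alpha}{nM(m)}.$$

Proof of Lemma 3.9: The policy uses rounds of $b$ arrivals. In each round it aims to form $\ell$ games of imbalance at most $\varepsilon$, with $h$ fresh players per team. Set

$$h=\lfloor n^{1/8}\rfloor,\qquad \ell=\lceil m/n^7\rceil,\qquad b=\ell\lceil n^{2/3}\rceil,\qquad \varepsilon=\frac1{8n^2M(m)},$$

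$$d=\lfloor m/n^3\rfloor,\qquad r=\lceil240m/h\rceil,\qquad B=\frac12\binom bh\binom{b-h}h,\qquad R=\Big\lceil\frac b{\varepsilon B}\Big\rceil.$$

All estimates below hold for large $n$, uniformly in $m$. We have $B\ge\frac12(b/2h)^{2h}$ and $B\le m^{2h}\le\binom{m-1}{n}\le M(m)$. Together with the definitions, this gives

$$m^{1/12}\le b\le mn^{-1/3},\qquad B\ge\max\{b^h,(m/n^7)^{2h}\},\qquad 8n^2b\le R\le\frac{2b}{\varepsilon B}. \tag{3}$$

By (F3), the difference of two independent sums of $h$ skills has density at least $a=c/\sqrt h$ on $[-2,2]$. Put

$$p=\frac{a^2}{16L^2},\qquad \theta=\frac p{4b},\qquad m_0=m+2r+d+4nd+1,\qquad m_1=m_0+\lceil2m/\theta\rceil.$$

Then $m_0=m+O(mn^{-1/8})$ and $1/\theta=O(mn^{-5/24})$.

Call the $4nd+1$ oldest waiting players **seniors** and the others **juniors**. At the end of each round, do the following.

(I). Form $\ell$ disjoint games of imbalance at most $\varepsilon$, each containing a senior, if they exist.

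(II). While more than $m_1$ players wait, form a game of imbalance at most 1 from the $2n$ oldest.

(III). While the seniors contain $n$ disjoint pairs with skills within $4\varepsilon$, form a game by splitting these pairs.

The pool never exceeds $m_1+b\le m^2$, and every game contains a senior.

*Step 1: a fixed set of players has many different offsets.* Fix disjoint sets $S$ and $F$ of $d+1$ and $m+2r$ players. The skills in $S$ are given and more than $4\varepsilon$ apart, and those in $F$ are i.i.d. Consider partial games with $n-h$ players per team, using one member of $S$, placed on team 1, and otherwise members of $F$. Call $(S,F)$ **poor** if the offsets that lie in $[-1,1]$ can be covered by $R$ intervals of length $4\varepsilon$. We show that

$$P\big((S,F)\text{ is poor}\big)\le m^{-10m}. \tag{4}$$

Let $W$ be the number of partial games that use only a given $m+r$ members of $F$. Comparing factors and using (3),

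$$W=\frac{(d+1)\prod_{i=0}^{2n-2h-2}(m+r-i)}{(n-h)!\,(n-h-1)!}\ge\frac m{n^3}\Big(1+\frac rm\Big)^n\frac{M(m)}{m^{2h}}\ge2nR.$$

The last inequality holds because $(1+r/m)^n\ge2^{n/h}\ge32n^{14h+6}$.

At least $W/n$ of these offsets lie in $[-1,1]$. Indeed, split any $2(n-h)$ players uniformly, pair the opponents uniformly, and swap the pairs in random order. The offset changes to its negative in steps of size at most 2. So one of these $n-h+1$ uniformly distributed splits has its offset in $[-1,1]$.

If $(S,F)$ is poor, Cauchy–Schwarz now gives at least $W^2/(2n^2R)$ ordered pairs of distinct partial games with offsets within $4\varepsilon$. Call such pairs close. The two members of a close pair differ on $F$, since the skills in $S$ are separated.

Build a sequence of $r$ pairs as follows. At each step, use the first $m+r$ unmarked members of $F$, choose an ordered pair of partial games that differ on $F$, and mark the first member of $F$ on which they differ. The collection of such sequences does not depend on the skills, and has at most $W^{2r}$ members.

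In each sequence the $r$ difference vectors, restricted to $F$, are linearly independent, since they are triangular on the marked coordinates. By (F2), all $r$ pairs are close with probability at most $(8L\varepsilon)^r$. If $(S,F)$ is poor, however, at least $(W^2/(2n^2R))^r$ sequences consist of close pairs. By Markov's inequality and (3), this has probability at most

$$(16Ln^2\varepsilon R)^r\le b^{-hr/2}\le m^{-10m}.$$

*Step 2: the same holds in the actual pool.* A current junior has been a junior since arriving. Each game formed since then has therefore removed an older player, and there were at most $m^2$ older players. So every junior arrived in the last $m^2+2nm^2\le2m^3$ periods.

Condition on the history before these periods. Every current player is one of these arrivals or was already waiting, which leaves at most $m^4$ candidates. As $|S|+|F|\le2m$, there are at most $m^{8m}$ choices of $(S,F)$. By (4), the probability that a given round starts with a poor pair of separated seniors and juniors is at most $m^{-2m}$. Call such a round exceptional.

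*Step 3: a large pool produces games.* Suppose that a round is not exceptional and starts with at least $m_0$ players. By (III), some $2d+1$ seniors have skills more than $4\varepsilon$ apart. Fix these and $m+2r+d$ juniors.

Choose $R$ partial games one at a time. At each step, exclude the $d$ most used seniors and the $d$ most used juniors. The rest do not form a poor pair, so they supply an offset in $[-1,1]$ more than $2\varepsilon$ from all earlier ones. Each player is used at most $1+2nR/(d+1)$ times.

Complete these partial games with the $B$ unordered pairs of disjoint $h$-sets of the round's arrivals, fixing one orientation for each pair. If $\ell=1$, apply Lemma 3.7 with $\phi=1$. If $\ell\ge2$, then $m>n^7$, and the fraction of games meeting a given game is at most

$$\frac{2n}R+\frac{4n^2}{d+1}+\frac{4h^2}b\le\frac{5h^2}b=:\phi.$$

In this case $2p^2/\phi\ge cb/h^4\ge\ell$. In both cases $2a\varepsilon RB\phi\ge2ab\phi\ge1$. So (I) succeeds with conditional probability at least $p$.

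*Step 4: the cost.* Let $\Phi_i=E(e^{\theta(Q-m_0)})$, where $Q$ is the pool size at the start of round $i$. Since $2n\ell\theta\ge2$, a round as in Step 3 multiplies $e^{\theta Q}$ by at most $e^{p/4}(1-p+pe^{-2})\le e^{-p/2}$ in expectation. Adding the rounds with $Q<m_0$ and the exceptional rounds,

$$\Phi_{i+1}\le e^{-p/2}\Phi_i+e^{p/4}+m^{-2m}e^{2m+1}.$$

Hence $\Phi_i\le C/p\le Ch$. At any time, the pool therefore exceeds $m_0+b+x$ with probability at most $Che^{-\theta x}$.

In particular, (II) is used in a round with probability at most $Che^{-2m}$, and it then forms at most $b$ games. Since $M(m)\le3^m$, its cost per period is at most $Cnh\alpha e^{-2m}\le\alpha/(2nM(m))$. All other games have imbalance at most $4n\varepsilon$, so they also cost at most $\alpha/(2nM(m))$ per period.

Finally, let $m_2=m_0+b+\lceil2\theta^{-1}\log n\rceil=m+O(mn^{-1/8})$. Let $x_t$ be the largest integer at most $m_2$ that is congruent to $t$ modulo $2n$. Since $Q_t\equiv t \pmod{2n}$,

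$$E(Q_t)\le x_t+2nP(Q_t>m_2)+E(Q_t-m_2)^+\le x_t+O(1/\theta).$$

The time average of $x_t$ is $m_2-n+\frac12$, which completes the proof. $\square$

For large $n$, apply Lemma 3.9 with $m=2n+\lceil\kappa\rceil$. Since $\alpha/M(m)\le\kappa$, it gives $V\le(1+Cn^{-1/8})(n+\kappa)$. For the finitely many remaining $n$, the same bound with a larger $C$ follows from Lemma 3.8, because (1) implies $\alpha^{1/(2n)}\le2n+\kappa$. We have proved the following.

**Theorem 3.10.** *There are constants $c,C>0$, depending only on the skill distribution, for which the following hold.*

*(i) For integer skills, and all $n\ge1$ and $\alpha\ge0$,*

$$V_2\le V\le V_2+Ce^{-cn}.$$

*The greedy policy meets the upper bound when $\alpha\le\alpha^*$, and the patient policy does so when $\alpha\ge\alpha^*$.*

*(ii) For continuous skills, and all $n\ge1$ and $\alpha\ge0$, with $\kappa$ defined by (1),*

$$\frac{n+\kappa}{1+C\log(2n)/n}\le V\le(1+Cn^{-1/8})(n+\kappa).$$

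*The lower bound holds even with foresight.*

*(iii) For continuous skills in the regime (2),*

$$V=n-\tfrac12+k+\beta(1-e^{-1/\beta})+o(1),$$

*where the term in $\beta$ is 0 at $\beta=0$. The threshold policy with any fixed $K\ge k+4$ is optimal up to $o(1)$.*

We note three consequences for continuous skills.

First, every sequence with $n\to\infty$ and $\alpha\le4^nn^{O(1)}$ has a subsequence satisfying (2). So the threshold policy, with a large enough fixed $K$, is asymptotically optimal throughout this range. It requires no knowledge of $f$.

Second, delay starts to matter at $\alpha$ of order $4^n/n$, compared with order 1 for integer skills. Below this scale $V=n-\frac12+o(1)$. If $\alpha/\lambda_0\to\beta>0$, Lemma 3.3 and Fatou's lemma show that greedy costs at least $n-\frac12+\beta-o(1)$. Since $\beta>g(\beta)$, greedy is then suboptimal, however small $\beta$ is.

Third, suppose that $n\to\infty$ and $\alpha^{1/n}\to\gamma<\infty$. By (ii) and Stirling's formula, $V/n\to1$ if $\gamma\le4$. If $\gamma>4$, then $V/n\to1+x$, where $x>0$ solves $(2+x)^{2+x}/x^x=\gamma$.

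## 4 Discussion

The heuristic in [14] divides players into skill groups and runs a two-type policy inside each. Theorem 3.10 lets us assess it for continuous skills and fixed $n$. Consider any policy with $G$ groups, of probabilities $\pi_1,\ldots,\pi_G>0$, that forms games within groups and never holds more than $2n+1$ players in one group.

Each group has an average waiting cost of at least $n-\frac12$, because its pool is at least its number of arrivals modulo $2n$. Within group $i$ the skill density is at most $L/\pi_i$. Each game there is one of at most $N_1$ candidates, all containing a player who arrived after the group's previous game. By a union bound, its imbalance exceeds $\pi_i/(4LN_1)$ with conditional probability at least $\frac12$. The total cost is therefore at least

$$\frac G2+c\alpha\sum_i\pi_i^2\ge\frac G2+\frac{c\alpha}G\ge c\sqrt\alpha.$$

For $n\ge2$ this has a larger exponent than the optimal order $\alpha^{1/(2n)}$. When fairness means equal team totals, keeping different skills in one pool is valuable. A platform that also wants similar skills within a game has a reason for grouping that this model omits.

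Our guarantees are approximate or asymptotic, and their constants are too large to give numerical advice for five-player teams. They assume exactly known skills and ignore the time needed to find a best game. For continuous skills, we have not determined the sharp constant in front of $\alpha^{1/(2n)}$ for fixed $n$, or the optimal cost up to an additive $o(1)$ beyond $\alpha=4^nn^{O(1)}$.
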